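# Safe Time-Varying Optimization outside the Safe Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization evaluates only decisions that past measurements certify as safe. When the constraints may drift, these certificates expire. We ask whether a safe algorithm has to stay in its safe set, and what it costs to leave it. With two Lipschitz constraints, an algorithm that stays in the safe set may never reach the optimum targeted by SafeOpt, even if the problem never actually changes. We propose AuditOpt, which evaluates uncertified decisions on a randomized multi-scale schedule. It is safe with high probability, and it reaches that optimum at a drift rate that, for exact measurements, does not depend on the number $n$ of decisions. Its number of evaluations is quasi-polynomial, and we prove that this is unavoidable. At failure probability $n^{-2}$, the optimal number lies between $\exp(\Omega(\log^2 n/\log\log n))$ and $\exp(O(\log^3 n))$.

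## 1 Introduction

Consider a set $\mathcal X$ of $n$ decisions, an unknown reward $f$, and unknown constraints $c_1,\dots,c_m$. At each time $t=0,1,\dots$ one decision is evaluated, and it must be feasible for

$$\max_{x\in\mathcal X} f(x,t)\quad\text{subject to}\quad c_i(x,t)\ge0,\quad i=1,\dots,m.$$

Suppose the functions are 1-Lipschitz in a metric $d$ and change by at most $L$ per step. With exact measurements, a decision $x$ is *certified* at time $t$ if

$$\forall i\ \ \exists s<t:\qquad c_i(x_s,s)-d(x_s,x)-L(t-s)\ge0. \tag{1}$$

We call $x_s$ a *witness* for constraint $i$. Rule (1) is the Lipschitz reasoning behind the safe set of TVSafeOpt, due to Li et al. [1]. Different constraints may need different witnesses, and all of these must be recent. Renewing a witness requires recent witnesses of its own.

Is it necessary to obey (1) in order to be safe? We show that it is not, and that obeying it can make the optimum unreachable.

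### 1.1 Related Work

**Safe Bayesian Optimization.** SafeOpt [2] introduced the reachable set $\bar R_\epsilon$ as a benchmark. Berkenkamp et al. [3] extended it to several constraints with separate witnesses. Fiedler et al. [4] base safety on Lipschitz and noise bounds rather than on a kernel norm, as we do. These methods are time-invariant and sample within their safe sets.

**Time-Varying Safe Optimization.** The closest work is [1]. It proves safety under drift and, for stationary problems, near-optimality over $\bar R_{\epsilon+\bar L_{\rm t}}$. Here $\bar L_{\rm t}=TL$ is the drift allowed over the whole run of length $T$. Its iteration bound grows at least linearly in $|\bar R_0|$, so retaining the benchmark $\bar R_{2\epsilon}$ requires $L=O(\epsilon/|\bar R_0|)$. Holzapfel et al. [5] restart from a backup decision after detecting a change. Hamoud et al. [6] handle slowly changing constraints in online learning by tightening them. The lower bounds of Cai and Scarlett [7] concern regret without safety constraints. We know of no earlier result that separates safe from certified evaluation under drift.

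**Selective Prediction.** Drucker [8] showed that an arbitrary fixed sequence becomes partly predictable if the time and scale of the prediction are random; see also [9, 10]. We borrow this idea. In selective prediction, however, the sequence is observed for free. Here, observing a witness is itself a risky evaluation.

**Pebble Games.** Our supporting result on certified algorithms reduces to the pebbling bound of Paul, Tarjan and Celoni [11]. Pebbling bounds do not apply to algorithms that leave the safe set, so our main lower bound needs a different argument.

### 1.2 Methodology and Contributions

**Methodology.** Before relying on an expired witness, AuditOpt stays at that witness for a random duration. Getting there is the same problem one level down, so the schedule is recursive. Each level multiplies the bound on the risk by $4/5$.

**Contributions.** a) We prove that AuditOpt is safe and explores $\bar R_\epsilon$, with no loss in $\bar L_{\rm t}$. For exact measurements it needs only $L\le\epsilon/16$. b) We show that no certified algorithm achieves this. c) We prove that no safe algorithm achieves it with $\mathrm{poly}(n,1/\delta)$ evaluations, where $\delta$ is the failure probability.

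The table gives the worst-case number of evaluations on stationary problems, for exact measurements, constraint values $O(\epsilon)$ and $\delta=n^{-2}$.

| Allowed drift | Constraints | Algorithms | Evaluations |
|---|---|---|---|
| $0$ | any number | certified | at most $n$ |
| $\epsilon/16$ | one | certified | at most $2n^2$ |
| $\epsilon/16$ | two | certified | infinite |
| $\epsilon/16$ | two | all safe algorithms | between $e^{\Omega(\log^2n/\log\log n)}$ and $e^{O(\log^3n)}$ |

## 2 AuditOpt Algorithm

### 2.1 Assumptions

We use the model of [1] with a constant drift bound and a single initial decision. The spatial Lipschitz constant is absorbed into $d$. No kernel is needed.

**Assumption 2.1.** $(\mathcal X,d)$ is a metric space with $n\ge2$ points. The functions $f,c_1,\dots,c_m$ are fixed before the run, are 1-Lipschitz in $x$, and change by at most $L$ per step. Moreover, $c_i\le B$.

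**Assumption 2.2.** An evaluation returns all $m+1$ function values with i.i.d. zero-mean $\sigma$-sub-Gaussian noise. The case $\sigma=0$ is allowed.

**Assumption 2.3.** The run starts at a known decision $x_0$ with $c_i(x_0,0)\ge\epsilon$ for all $i$.

As in [1], an algorithm may terminate. It is *$\delta$-safe* if, on every problem satisfying these assumptions, all its evaluations are feasible with probability at least $1-\delta$.

For functions $g=(g_1,\dots,g_m)$ on $\mathcal X$, let $\bar R_a[g]$ be the smallest set $R$ that contains $x_0$ and every $x$ satisfying

$$\forall i\ \ \exists u\in R:\qquad g_i(u)-d(u,x)\ge a .$$

For stationary constraints $g=c$, this is the set $\bar R_a(\{x_0\})$ of [1].

### 2.2 Safety Updates

Let $\alpha=\epsilon/4$. A *measurement* is the average of $N$ consecutive evaluations of one decision. Time is divided into *slots* of $2N$ steps. In each slot the algorithm measures a scheduled decision and then measures $x_0$.

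The algorithm keeps the set $V$ of measured decisions, together with *records* $\hat f(v)$ and $\hat c_i(v)$ for $v\in V$. An *alarm* occurs when a measurement of $c_i$ at some $v\in V$ is below $\hat c_i(v)-\alpha$.

A *route* is a list of distinct decisions $v_0=x_0,v_1,\dots,v_k$ with $v_0,\dots,v_{k-1}\in V$ and $v_k\notin V$, such that for every $i$,

$$\hat c_i(v_j)\ge3\alpha\quad(0\le j<k),\qquad \max_{j<l}\,\big[\hat c_i(v_j)-d(v_j,v_l)\big]\ge3\alpha\quad(1\le l\le k). \tag{2}$$

Unlike (1), condition (2) ignores the age of the records.

### 2.3 Safe Exploration

A route is travelled according to a *schedule*, which is a word of instructions $\mathrm{jump}(l)$ and $\mathrm{stay}(l)$. Either instruction schedules $v_l$ for one slot, and we call $l$ its *index*. A stay always follows an instruction with the same index.

We define random schedules $W_r(k)$, for $0\le k<n$, of deterministic length $\Delta_r$. Let $W_0(k)=\mathrm{jump}(k)$ and $\Delta_0=1$. Fix $q=\lceil\log_2 2n\rceil$ and an integer $\nu\ge1$. For $r\ge1$ put

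$$g_s=(2n)^s\Delta_{r-1},\qquad \Lambda=g_{q+1},\qquad \Delta_r=(2\nu+1)\Lambda .$$

Draw two independent variables:

- a scale $J\in\{0,\dots,q\}$, with probabilities $\pi_s=2^{-s-1}$ for $s<q$ and $\pi_q=2^{-q}$;
- a delay $Z\in\mathbb Z$, with $\Pr(Z=z)\propto 2^{-|z-\nu\Lambda|/\Lambda}$.

Let $\bar Z$ be $Z$ clipped to $[0,2\nu\Lambda]$. The schedule $W_r(k)$ has three parts:

1. $\bar Z$ copies of $\mathrm{jump}(0)$;
2. for $l=0,\dots,k$, an independent copy of $W_{r-1}(l)$, called *leg* $l$, followed by $g_J$ copies of $\mathrm{stay}(l)$, called *audit* $l$;
3. copies of $\mathrm{stay}(k)$ up to total length $\Delta_r$.

Part 2 has length at most $2ng_J=g_{J+1}\le\Lambda$, so the parts fit.

The parameters are

$$A=\lceil n+4nmB/\epsilon\rceil,\qquad \eta=\frac{\delta}{2nA},\qquad r^*=\lceil\log_{5/4}(2/\eta)\rceil,\qquad \nu=\lceil\log_2(2n^{r^*}/\eta)\rceil,$$

$$M=1+A\Delta_{r^*},\qquad N=\max\Big\{1,\Big\lceil \frac{32\sigma^2}{\epsilon^2}\ln\frac{8M(m+1)}{\delta}\Big\rceil\Big\},\qquad T=2NM.$$

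Since $\Delta_r=((2\nu+1)(2n)^{q+1})^r$, writing $\lambda=\log(2nmB/(\epsilon\delta))$ gives

$$M=e^{O(\lambda^3)},\qquad N=O(1+\sigma^2\lambda^3/\epsilon^2).$$

**Algorithm 1 (AuditOpt).**

1. Spend the first slot at $x_0$. Set $V=\{x_0\}$ and record the second measurement.
2. While a route $v_0,\dots,v_k$ exists, make one *trip*:
   - Draw a fresh $W_{r^*}(k)$. Execute it until the end of the first slot in which an alarm occurs or $v_k$ is measured.
   - Replace each record that raised an alarm by its lowest measurement in that slot.
   - If $v_k$ was measured, add it to $V$ and record its measurement.
3. Return $\hat x\in\arg\max_{v\in V}\hat f(v)$.

### 2.4 Safety Guarantee

Fix an index $j$ and a set $D$ of positions. In the application, $D$ is the set of slots in which the record of $v_j$ is much too optimistic. A position in $D$ is a *hit* if its instruction has index $j$, or is $\mathrm{jump}(l)$ with $l>j$. A hit of the first kind reveals the problem. A hit of the second kind is *bad*.

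**Lemma 2.4.** For all $0\le j,k<n$, $r\ge0$ and $D\subseteq\mathbb Z$, the schedule $W_r(k)$ satisfies

$$\Pr(\text{there is a hit and the first hit is bad})\le(4/5)^r\Pr(\text{there is a hit})+n^r2^{-\nu}.$$

The lemma assumes nothing about $D$. This is why arbitrarily old records can be used.

**Theorem 2.5.** Let Assumptions 2.1–2.3 hold and $L\le\epsilon/(16N)$. Then AuditOpt is $\delta$-safe.

The proof shows that, with high probability, an alarm ends each trip before any jump relies on a wrong record. Both proofs are in Appendix A.

### 2.5 Near-Optimality Guarantee

Let $\underline c_i(x)=\min_{t<T}c_i(x,t)$.

**Theorem 2.6.** Under the conditions of Theorem 2.5, suppose $\underline c_i(x_0)\ge\epsilon$ for all $i$. With probability at least $1-\delta$, AuditOpt is safe, terminates within $T$ steps, and evaluates every decision in $\bar R_\epsilon[\underline c]$. If the reward is stationary, then on this event

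$$f(\hat x)\ge\max_{x\in\bar R_\epsilon[\underline c]}f(x)-\epsilon/2 .$$

The proof is in Appendix B. For stationary constraints, the benchmark is exactly that of SafeOpt. If the constraints stay within $\bar L_{\rm t}$ of some $\bar c$, it contains the benchmark $\bar R_{\epsilon+\bar L_{\rm t}}[\bar c]$ of [1]. The constraints may also fluctuate throughout the run, since only their lowest values matter.

For $\sigma=0$ the drift condition is $L\le\epsilon/16$, which is optimal up to the constant. Indeed, if $c(\cdot,0)\equiv2\epsilon$ and $L>2\epsilon$, every decision may be infeasible at time 1.

## 3 Lower Bounds

Two cases are easy for stationary problems with exact measurements. If $L=0$, evaluating each reachable decision once suffices. If $m=1$, each reachable decision is joined to $x_0$ by a chain of single witnesses. Walking these chains, and evaluating $x_0$ at every second step, satisfies (1) for $L\le\epsilon/2$ and takes at most $2n^2$ steps. Terminating whenever (1) fails keeps this procedure safe under drift.

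Two constraints together with possible drift behave differently. A *test problem* is a stationary problem with at most $n$ decisions, $m=2$, $B=5\epsilon$ and $\bar R_\epsilon[c]=\mathcal X$, in which exactly one decision $x^\star$ is $\epsilon$-optimal.

**Proposition 3.1.** Let $\sigma=0$.

(i) A $0$-safe algorithm, or a deterministic $\delta$-safe algorithm with $\delta<1$, almost surely evaluates only certified decisions after time 0.

(ii) There is a constant $C$ such that, for all large $n$ and $L\ge C\epsilon\log n/n$, some test problem admits no sequence of certified evaluations that reaches $x^\star$.

For $L\le\epsilon/16$, AuditOpt solves this problem, so it does leave the safe set. The next theorem shows that every algorithm can be forced to pay a superpolynomial price.

**Theorem 3.2.** There is a constant $c_0>0$ with the following property. For all large $n$ there is a test problem such that, for all $L\ge\epsilon n^{-1/3}$ and $\sigma\ge0$, every $\delta$-safe algorithm evaluates $x^\star$ within

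$$\exp\!\big(c_0\log^2n/\log\log n\big)$$

steps with probability at most $2n^{6/5}\delta$.

Take $\delta=n^{-2}$ and fix $\sigma/\epsilon$. Theorems 2.6 and 3.2 then both apply for $\epsilon n^{-1/3}\le L\le\epsilon/(16N)$, where $N=O(\log^3n)$. Throughout this range, quasi-polynomially many evaluations are necessary and sufficient.

The proof organizes time as a tree. It shows that every fast run relies on an unwatched witness in blocks that a random search of the tree can find. The search does not depend on the run, so the resulting drift is fixed in advance. Details are in Appendix C.

## 4 Limitations and Conclusion

**Limitations.** The bounds on the logarithm of the optimal time, $\log^{2-o(1)}n$ and $\log^3n$, do not match. Theorem 3.2 says nothing for constant $\delta$. AuditOpt establishes what is possible, but its schedules are too long for practical use. Its safety requires that the functions do not react to the evaluations, as in [1]. The lower bounds use general finite metrics and concern Lipschitz knowledge. A known small kernel norm could exclude the perturbations they use.

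**Conclusions.** Under drift, safety with high probability is strictly weaker than membership in a certified safe set. Leaving that set recovers the full SafeOpt benchmark, for exact measurements at the optimal order of drift. The cost is quasi-polynomial, and two constraints already force such a cost.

## A Proof of Safety Guarantee

### A.1 Bounding the Risk of a Schedule

*Proof of Lemma 2.4.* We prove the bound with additive term $\zeta_r$, where $\zeta_0=0$ and $\zeta_r=n\zeta_{r-1}+2^{-\nu}$. Note that $\zeta_r\le n^r2^{-\nu}$. The case $r=0$ is trivial, and there are no bad hits if $k\le j$. So let $r\ge1$ and $j<k$, and define

$$X=\Pr(\text{the first hit lies in a leg }l>j),\qquad Y=\Pr(\text{audit }j\text{ meets }D).$$

Audit $j$ precedes these legs, so the two events are disjoint. Hence $X+Y\le\Pr(\text{there is a hit})$.

Bad hits occur only in legs $l>j$. Given $(J,\bar Z)$, each leg has a fixed position and is independent of everything before it. Apply the induction hypothesis to leg $l$ and the corresponding translate of $D$. Multiply by the conditional probability that no earlier hit occurred, sum over $l>j$, and average. This gives

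$$\Pr(\text{the first hit is bad})\le(4/5)^{r-1}X+n\zeta_{r-1}. \tag{3}$$

Now place the legs and audits using $Z$ instead of $\bar Z$. Let $\tilde X$ be the probability that some leg $l>j$ then meets $D$, and $\tilde Y$ the probability that audit $j$ does. With $\theta=2^{-1/\Lambda}$,

$$\Pr(Z\ne\bar Z)=\frac{2\theta^{\nu\Lambda+1}}{1+\theta}\le2^{-\nu}.$$

Thus $X\le\tilde X+2^{-\nu}$ and $\tilde Y\le Y+2^{-\nu}$.

Put $a_s=\Pr([Z,Z+g_s)\cap D\ne\emptyset)$. Shifting $Z$ by at most $\Lambda$ changes each probability by a factor of at most 2. Given $J=s$, we therefore have three bounds:

- Audit $j$ has length $g_s$, so it meets $D$ with probability at least $a_s/2$.
- All legs lie in $[Z,Z+g_{s+1})$, so they meet $D$ with probability at most $a_{s+1}$.
- There are at most $n$ legs, each of length $g_0$, so they meet $D$ with probability at most $2na_0$.

Use the second bound for $s<q$ and the third for $s=q$. Since $\pi_s\le2\pi_{s+1}$ and $2n\pi_q\le1=2\pi_0$,

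$$\tilde X\le\sum_{s<q}\pi_sa_{s+1}+2n\pi_qa_0\le2\sum_{s=0}^q\pi_sa_s\le4\tilde Y.$$

Hence $X\le4Y+5\cdot2^{-\nu}$, which is equivalent to $X\le\frac45(X+Y)+2^{-\nu}$. Substituting in (3) completes the induction. ∎

### A.2 Safety Proof

Let $\mathcal E$ be the event that all $2M(m+1)$ noise averages in the first $M$ slots have absolute value at most $\alpha$. The sub-Gaussian tail bound and the choice of $N$ give $\Pr(\mathcal E)\ge1-\delta/2$. Since $4NL\le\alpha$, on $\mathcal E$ we have:

> (∗) A measurement of $c_i$ at $v$ is within $2\alpha$ of $c_i(v,t)$ for every $t$ in the same slot or the next.

**Lemma A.1.** On $\mathcal E$, the algorithm makes fewer than $A$ trips and uses at most $M$ slots.

*Proof.* The first $A$ trips fit in $M$ slots. Each trip enlarges $V$ or lowers a constraint record by more than $\alpha$. Such a record starts at no more than $B+\alpha$. By (2), it is lowered only while it is at least $3\alpha$, hence at most $B/\alpha$ times. So there are at most $n-1+nmB/\alpha<A$ trips. ∎

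*Proof of Theorem 2.5.* Condition on the history at the start of a trip. For $j<k$, let $D_j$ be the set of positions whose slot contains a time $t$ with

$$c_i(v_j,t)<\hat c_i(v_j)-3\alpha\quad\text{for some }i.$$

The functions are fixed, so $D_j$ is determined before the schedule is drawn. By Lemma 2.4, the first hit for $(j,D_j)$ is bad with probability at most $\eta$. Over the first $A$ trips and all $j$, these probabilities sum to at most $An\eta=\delta/2$.

Assume that $\mathcal E$ holds and that none of these first hits is bad. This has probability at least $1-\delta$. We check each kind of evaluation.

*Evaluations of $x_0$.* In the first slot, $c_i(x_0,t)\ge\epsilon-\alpha$. In any later slot, the last measurement at $x_0$ from the preceding slot is at least the current record minus $\alpha$, by the update rule. It is therefore at least $2\alpha$ by (2), and (∗) gives feasibility.

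*Stays.* An executed $\mathrm{stay}(l)$ has $l<k$ and follows a slot that measured $v_l$ without an alarm. That measurement is at least $2\alpha$, and (∗) again applies.

*Jumps with $l\ge1$.* Suppose $\mathrm{jump}(l)$ is executed at a position in $D_j$ for some $j<l$. This is a bad hit, so an earlier hit measured $v_j$ at a position in $D_j$. By (∗), that measurement was below $\hat c_i(v_j)-\alpha$ for some $i$. The alarm would have ended the trip, which is a contradiction. So the position lies in no $D_j$ with $j<l$. Throughout the slot, (2) then gives

$$c_i(v_l,t)\ge\max_{j<l}\big[\hat c_i(v_j)-3\alpha-d(v_j,v_l)\big]\ge0. \qquad ∎$$

## B Proof of Near-Optimality Guarantee

*Proof of Theorem 2.6.* Work on the event of the preceding proof. Lemma A.1 bounds the running time. Every record is a measurement, so $\hat c_i(v)\ge\underline c_i(v)-\alpha$.

Each $\underline c_i$ is 1-Lipschitz and $\underline c_i(x_0)\ge\epsilon$. Hence $\underline c_i\ge\epsilon$ on $\bar R_\epsilon[\underline c]$. List this set, starting with $x_0$, so that every later element follows the witnesses that admit it.

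Suppose some element is not in $V$ at termination. The prefix ending at the first such element satisfies (2), because $\epsilon-\alpha=3\alpha$. It is thus a route, which contradicts termination. Therefore $\bar R_\epsilon[\underline c]\subseteq V$.

For a stationary reward, $|\hat f-f|\le\alpha$ on $V$, so $f(\hat x)\ge\max_Vf-2\alpha$. ∎

## C Proof of the Lower Bounds

### C.1 Test Problems from Graphs

Let $\mathcal G$ be a directed acyclic graph with one source. Every other vertex has two incoming edges, possibly parallel, labelled 1 and 2.

The decisions are the vertices and one *port* $p_e$ for each edge $e=(u,v)$. Link $p_e$ to $u$ with length $2\epsilon$ and to $v$ with length $4\epsilon$. Let $d$ be the undirected shortest-path metric, and let $x_0$ be the source. Define

$$c_i(x)=\begin{cases}5\epsilon&\text{if $x$ is the port of an edge labelled }i,\\ 3\epsilon&\text{otherwise.}\end{cases}$$

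Let $f=2\epsilon$ at a chosen vertex $x^\star$ and $f=0$ elsewhere. Distinct decisions are at least $2\epsilon$ apart, so all these functions are 1-Lipschitz. With margin $\epsilon$, a vertex admits its outgoing ports, and the two incoming ports of a vertex admit that vertex. Hence $\bar R_\epsilon[c]=\mathcal X$.

The *island* of a vertex consists of the vertex and its outgoing ports. Evaluating a decision in the island of $v$ is a *visit* to $v$. Different islands are at least $4\epsilon$ apart.

*Proof of Proposition 3.1.* (i) Suppose the sequence $x_0,\dots,x_t$ has positive probability and (1) fails at $x_t$ for constraint $i$. For small $\gamma>0$, replace $c_i(x,s)$ by

$$\min\{c_i(x,s),\ d(x,x_t)+L|t-s|-\gamma\}.$$

This preserves the assumptions and all observations before time $t$. The sequence keeps its probability, but $x_t$ is now infeasible.

(ii) In the pebble game, a vertex may receive a pebble when all its predecessors carry one, and pebbles may be removed freely. By [11], for all large $n'$ there is an acyclic graph with at most $n'$ vertices and in-degree at most 2 in which pebbling some vertex requires $\Omega(n'/\log n')$ simultaneous pebbles. Take $n'=\lfloor n/3\rfloor-1$ and let $x^\star$ be that vertex. Add a new source pointing to the old sources, and double single incoming edges, to obtain $\mathcal G$.

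Given a certified sequence, keep pebbles on the vertices visited in the last $\lfloor5\epsilon/L\rfloor$ steps. Older evaluations cannot be witnesses.

If an unpebbled vertex $v$ is visited after time 0, its witness for constraint $i$ lies in another island. That witness has value at least $4\epsilon$, so it is a port labelled $i$. The only decision in another island within $5\epsilon$ of a port is the head of its edge. So the two witnesses are the incoming ports of $v$, and both predecessors of $v$ are pebbled.

This is a legal pebbling with at most $5\epsilon/L+1$ pebbles. For large $C$ it cannot reach $x^\star$. ∎

### C.2 Finding Unwatched Witnesses

For Theorem 3.2 set

$$\beta=\lfloor\tfrac1{10}\log_2n\rfloor,\qquad b=2^\beta,\qquad H=\Big\lfloor\frac{\log n}{10\log(32(\beta+1))}\Big\rfloor,$$

$$\tau=\lceil6n^{1/3}\rceil,\qquad w=2\tau bH+1,\qquad K_h=(\beta+1)^h.$$

The graph $\mathcal G$ has layers $1,\dots,K_H+1$, each with $w$ *main* vertices. Each vertex of layer 1 has two edges from the source. Every later main vertex is the root of its own binary in-tree, whose leaves are the $w$ main vertices of the preceding layer. A main vertex *owns* itself and the internal vertices of its tree.

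Let $x^\star$ be a main vertex in the top layer. The number of decisions is $O(K_Hw^2)=O(n^{29/30}\log^2n)$, which is at most $n$ for large $n$.

Divide $[0,b^H)$ into a $b$-ary tree of *blocks*, where a block of height $h$ has length $b^h$. Fix any sequence of evaluations in $[0,b^H)$, and use the following terms.

- A block $Q$ *touches* a vertex if that vertex is visited in $Q+[-\tau,\tau]$. It touches an edge if it touches an endpoint.
- $\partial Q$ is the set of vertices visited in $(Q+[-\tau,\tau])\setminus Q$. Thus $|\partial Q|\le2\tau$.
- An edge $(u,v)$ is *exposed* in $Q$ if $Q$ touches $v$, $v\notin\partial Q$, and $Q$ does not touch $u$.

Put $\mu_e(Q)=1$ if $e$ is exposed in $Q$. Otherwise let $\mu_e(Q)$ be the average of $\mu_e(Q')$ over the children $Q'$ that touch $e$, or 0 if there are none.

For a main vertex $v$ and a set $F$ of main vertices, consider the directed paths that end at $v$, avoid $F$, and start at a main vertex at most $K_h$ layers below $v$. Let $E(v,F,h)$ be the set of their edges. The owner of any vertex on such a path is also on the path, so it is not in $F$.

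**Lemma C.1.** Let $Q$ have height $h$. Let $F$ contain the owners of all non-source vertices in $\partial Q$, with $|F|\le2\tau b(H-h)$. Suppose a main vertex $v\notin F$ in a layer $j>K_h$ is visited in $Q$. Then

$$\sum_{e\in E(v,F,h)}\mu_e(Q)\ge\frac{2^{-h}}b.$$

*Proof by induction on $h$.* Write $E=E(v,F,h)$. We may assume that no edge of $E$ is exposed in $Q$, since otherwise the sum is at least 1.

No vertex of the paths defining $E$ lies in $\partial Q$. Going backwards from $v$, all these vertices are therefore visited in $Q$. In particular, so is every main vertex of layer $j-1$ outside $F$, and there is at least one. This is impossible if $Q$ is a single time step, which settles $h=0$.

Let $h\ge1$. Obtain $F'$ from $F$ by adding the owners of the vertices in $\partial Q'$ for all children $Q'$. Then $|F'|\le2\tau b(H-h+1)<w$. For a vertex $z$, let $\mathrm{Ch}(z)$ be the set of children that touch $z$.

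*Choice of a new vertex.* Start at a main vertex $v'\notin F'$ of layer $j-1$. It is visited in $Q$, so $|\mathrm{Ch}(v')|\ge1$. Suppose some main vertex $u\notin F'$, between 1 and $K_{h-1}$ layers below $v'$, has $|\mathrm{Ch}(u)|>2|\mathrm{Ch}(v')|$. Then replace $v'$ by $u$, and repeat.

There are at most $\beta-1$ replacements, because $Q$ has $2^\beta$ children. Since $K_h\ge1+\beta K_{h-1}$, the final $v'$ lies in a layer numbered at least $j-K_h+K_{h-1}$, which exceeds $K_{h-1}$. Every layer has a main vertex outside $F'$, so paths ending at $v'$ extend to $v$ while avoiding $F$. Hence $E':=E(v',F',h-1)\subseteq E$.

*Descent to the children.* If some $e\in E'$ is exposed in a child, then $\mu_e(Q)\ge1/b$ and we are done. Otherwise $\mathrm{Ch}(z')\subseteq\mathrm{Ch}(z)$ for every edge $(z,z')\in E'$.

Each $e\in E'$ lies on a path within $E'$ from some main vertex $u$ to $v'$. The set of children touching $e$ therefore contains $\mathrm{Ch}(v')$ and is contained in $\mathrm{Ch}(u)$. By the choice of $v'$, it has at most $2|\mathrm{Ch}(v')|$ elements.

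Every $Q'\in\mathrm{Ch}(v')$ satisfies the induction hypothesis with $v'$ and $F'$. Thus

$$\sum_{e\in E'}\mu_e(Q)\ge\frac1{2|\mathrm{Ch}(v')|}\sum_{Q'\in\mathrm{Ch}(v')}\ \sum_{e\in E'}\mu_e(Q')\ge\frac{2^{-h}}b. \qquad ∎$$

### C.3 A Drift Chosen in Advance

We define a random family $\mathcal A(Q)$ of blocks by a variant of fractal percolation. With probability $1/2$, let $\mathcal A(Q)=\{Q\}$. Otherwise draw $\rho$ uniformly from $\{2^{-1},\dots,2^{-\beta-1}\}$ and keep each child independently with probability $\rho$. Then $\mathcal A(Q)$ is the union of independent families $\mathcal A(Q')$ over the kept children, and is empty if there are none. This distribution does not depend on the evaluations.

The family *succeeds* for $e$ if exactly one of its blocks touches $e$, and $e$ is exposed in that block.

**Lemma C.2.** If $Q$ has height $h$, then $\mathcal A(Q)$ succeeds for $e$ with probability at least $\frac12(16(\beta+1))^{-h}\mu_e(Q)$.

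*Proof by induction on $h$.* The claim is immediate if $e$ is exposed in $Q$ or $\mu_e(Q)=0$, and these cases cover $h=0$. Otherwise $e$ is touched by $g$ children, with $1\le g\le b$.

With probability $1/(2(\beta+1))$, the construction descends with the value of $\rho$ satisfying $1/4<g\rho\le1/2$. A given touching child is then the only touching child kept with probability at least $\rho(1-g\rho)\ge1/(8g)$. Descendants of non-touching children do not touch $e$. Summing the induction hypothesis over the $g$ disjoint events proves the claim. ∎

*Proof of Theorem 3.2.* Let $Q_0=[0,b^H)$. For an edge $e=(u,v)$ with label $i$, obtain $c^e$ from $c$ by setting constraint $i$ to $-\epsilon$ on the island of $v$ and to $3\epsilon$ at $p_e$.

This constraint is still 1-Lipschitz. It is constant on the island of $v$. Every link leaving that island has length $4\epsilon$ and ends at a point of value $3\epsilon$. Across all other links the values differ by at most $2\epsilon$.

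Draw $\mathcal A(Q_0)$, let $U$ be the union of its blocks, and put

$$\tilde c(x,t)=c(x)+\phi(t)\big(c^e(x)-c(x)\big),\qquad \phi(t)=\max\{0,\,1-\mathrm{dist}(t,U)/\tau\},$$

with $\phi=0$ if $U$ is empty. These constraints are 1-Lipschitz, are at most $5\epsilon$, and change by at most $6\epsilon/\tau\le L$ per step. Their values at $x_0$ are unchanged. For each $e$ and $U$, a $\delta$-safe algorithm therefore violates them with probability at most $\delta$.

Run the algorithm on $c$ and on $\tilde c$ with the same internal randomness and noise, independent of $\mathcal A(Q_0)$. Define touching and exposure from the first $b^H$ steps of the run on $c$. The two runs make the same decisions up to and including the first visit to $u$ or $v$ at a time with $\phi>0$. If the family succeeds for $e$, this is a visit to $v$ at a time in $U$, which violates $\tilde c$. Hence

$$\Pr(\mathcal A(Q_0)\text{ succeeds for }e)\le\delta\qquad\text{for every edge }e.$$

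Let $P$ be the probability that the run on $c$ evaluates $x^\star$ before time $b^H$. On that event, Lemma C.1 applies to $Q_0$ with $v=x^\star$ and $F=\partial Q_0=\emptyset$. Summing over the at most $n$ edges and using Lemma C.2 gives

$$n\delta\ge P\cdot\frac1{2b}\,\big(32(\beta+1)\big)^{-H}\ge\frac{P}{2n^{1/5}}.$$

So $P\le2n^{6/5}\delta$. Finally, $b^H=\exp(\Omega(\log^2n/\log\log n))$. ∎
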